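# SHARP RATES IN THE CONVEX DUALITY THEOREM FOR CONTROLLED DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let a state in $\mathbf R^n$ evolve according to

$$dX_s=b(s,X_s,u_s)\,ds+\sum_{k=1}^m\sigma_k(s,X_s,u_s)\,dW^k_s,\qquad X_t=x,\tag{1.1}$$

where $u$ is a progressively measurable control with values in a compact metric space $Y$. The value function is

$$v(t,x)=\inf_uE\Big\{\int_t^Te^{-c(s-t)}l(s,X_s,u_s)\,ds+e^{-c(T-t)}g(X_T)\Big\}.\tag{1.2}$$

The noise may be controlled and may degenerate arbitrarily.

Fleming and Vermes [8] proved that $v$ is the upper envelope of the smooth subsolutions of the Hamilton–Jacobi–Bellman equation. Their proof rests on an approximation of $v$ by subsolutions with bounded second derivatives [8, Theorem 3]. It does not say how large a duality gap remains when the derivatives are bounded by a given number $K$. We determine this gap in the worst case, up to powers of $\log K$.

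We assume that the coefficients and costs are bounded, Lipschitz in $t$ and $C^{1,1}$ in $x$, and that $c$ is constant. Let $\beta$ and $\kappa(t)\le\kappa$ be Lipschitz constants in $x$ of the drift and of the noise. In the mean over a unit cube, and at almost every initial state, the gap is at most of order

$$K^{-2}\exp\sqrt{8S\log K},\qquad S=\int_0^T\kappa(t)^2dt,\qquad\text{if }T<\infty,\tag{1.3}$$

$$K^{-2+2/(p+2)},\qquad \beta p+\tfrac12\kappa^2p(p+1)=c,\qquad\text{if }T=\infty\text{ and }c>2\beta+3\kappa^2.\tag{1.4}$$

In two-dimensional periodic examples both bounds are attained, up to powers of $\log K$, at every initial state. Hence the constant $8$ and the exponent in (1.4) cannot be improved. Second order holds on a finite horizon when the noise does not depend on $x$, but it fails in general.

In $L^q$ the gap has the exact worst-case order $K^{-1-1/q}$. This holds for $q>1$ in case (1.3) and for $q>1+2/p$ in case (1.4). Second order also fails for trigonometric subsolutions of degree $d$, with no restriction on their size. The rates require more regular costs than the qualitative theorem of [8], and we do not treat smaller discount rates.

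The proof has two parts. For the upper bound we let the controller buy extra noise at price $K$ (§3). We then average $v$ over an ellipsoid that is carried along by the linearized flow (§4). The extra noise brings no profit until the flow has flattened this ellipsoid to width $1/K$, so the rates are governed by the discounted probability of a strong contraction (§5). For the lower bound we construct problems in which exactly this event carries the optimal trajectories onto a corner of $v$ (§§6–7).

The duality goes back to Vinter and Lewis [15] in the deterministic case. The linear programming formulation was extended in [3], [12] and [4], and a recent use of the envelope property is [1]. The best general rate known to us is $O(1/K)$. It comes from Krylov's shaking of the coefficients [11] (see also [2]), which needs only Lipschitz data and is optimal in the uniform norm. Rates for sum-of-squares relaxations of deterministic problems are given in [9] and [14].

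Several of our tools are borrowed. The priced smoothing control is a variant of the one in [8, §6], shaking is due to Krylov, and the use of the linearized flow for second differences is classical [10]. That semiconcavity improves $L^1$ error estimates is known for other approximations of Hamilton–Jacobi equations [13], [5].

## 2. Formulation of the problem

Matrices carry the operator norm. We make two assumptions.

**(H1)** The functions $b,\sigma_k,l,g$ are continuous, bounded by $M$ and $M$-Lipschitz in $t$. Their $x$-derivatives are bounded by $M$ and $M$-Lipschitz in $x$.

Put $\kappa(t)^2=\sup_{x,y}\sum_k|D_x\sigma_k|^2$, and fix $\beta>0$ and $\kappa\ge0$ with $|D_xb|\le\beta$ and $\kappa(t)\le\kappa$.

**(H2)** Either $T<\infty$ and $c\ge0$, or $T=\infty$, $g=0$ and $c>2\beta+3\kappa^2$.

For $T=\infty$ the positive root $p$ in (1.4) then exceeds $2$. The letter $C$ denotes constants that depend only on $n,m,M,T,c,\beta,\kappa$. We extend the data to $-1\le t\le0$ as constants in $t$.

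Let

$$A^y\Phi=\Phi_t+\tfrac12\sum_k\sigma_k^{\mathsf T}D_x^2\Phi\,\sigma_k+b\cdot D_x\Phi-c\Phi .$$

A *subsolution* is a bounded function $\Phi\in C^{1,2}([0,T]\times\mathbf R^n)$ such that $A^y\Phi+l\ge0$ for all $y$, and $\Phi(T,\cdot)\le g$ if $T<\infty$. By Itô's formula, $\Phi\le v$. We write

$$\|f\|_q=\sup_{t,\,I}\|f(t,\cdot)\|_{L^q(I)},\qquad \omega_h(t,x)=\sup_{|z|\le h}\big[2v(t,x)-v(t,x+z)-v(t,x-z)\big],$$

where $I$ ranges over the unit cubes.

We use the dynamic programming principle in the following form [10, Ch. 3], [7, §IV.7]. For a problem with bounded continuous data that are Lipschitz in $x$, the value function $w$ does not depend on the filtered probability space. For every control and every stopping time $\tau\in[t,T]$,

$$w(t,x)\le E\Big\{\int_t^\tau e^{-c(s-t)}l\,ds+e^{-c(\tau-t)}w(\tau,X_\tau)\Big\}\le\text{the total cost of the control}.\tag{2.1}$$

The case $T=\infty$ follows by letting a finite horizon grow. Discounted terms are zero at $\tau=\infty$.

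Next consider a linear equation

$$d\eta=(B_0\eta+r_0)\,ds+\sum_k(B_k\eta+r_k)\,dW^k,\qquad |B_0|\le\beta,\quad\sum_{k\ge1}|B_k|^2\le\kappa(s)^2,\tag{2.2}$$

with progressively measurable coefficients. Put $\lambda(q)=q\beta+\frac12q(q-1)\kappa^2$. For $q\ge2$ and $\varepsilon>0$, the formulas of Itô and Young give

$$\text{drift of }|\eta|^q\le(\lambda(q)+\varepsilon)|\eta|^q+C_{\varepsilon,q}|r|^q.\tag{2.3}$$

If $r=0$, one may take $\varepsilon=0$.

Let $J$ be the matrix solution of the homogeneous equation with $J_t=I$. For $\varrho>1$ let $\vartheta_\varrho$ be the first time at which $|J^{-1}|=\varrho$. Define

$$\Gamma(\varrho)=\sup E\big[e^{-c(\vartheta_\varrho-t)};\ \vartheta_\varrho<T\big],$$

the supremum being taken over $t\ge0$ and all coefficients allowed in (2.2). For $\varrho\le1$ put $\Gamma(\varrho)=1$.

**Lemma 2.1.**

(1) *There is $q_0>2$ such that $E\,e^{-c(\tau-t)}|J_\tau|^{q_0}\le C$ for all stopping times $\tau\in[t,T]$.*

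(2) *If $T=\infty$, then $\Gamma(\varrho)\le C\varrho^{-p}$. If $T<\infty$, this holds for every $p\ge2$, with $C$ depending on $p$.*

(3) *If $T<\infty$, there is $C_1$ such that $\Gamma\big(C_1\exp\sqrt{2S\log K}\big)\le n/K$ for all $K>1$.*

**Proof.** For (1), apply (2.3) to the columns of $J$. When $T=\infty$, the inequality $\lambda(2)<c$ allows us to choose $q_0>2$ with $\lambda(q_0)\le c$.

Each column $\eta$ of $(J^{-1})^{\mathsf T}$ satisfies

$$d\eta=\Big(-B_0+\sum_kB_k^2\Big)^{\mathsf T}\eta\,ds-\sum_kB_k^{\mathsf T}\eta\,dW^k .$$

By (2.3) with $\beta+\kappa^2$ in place of $\beta$, the drift of $|\eta|^p$ is at most $[\beta p+\frac12\kappa^2p(p+1)]\,|\eta|^p$. At time $\vartheta_\varrho$ some column has length at least $\varrho/\sqrt n$. Optional stopping gives (2).

For (3), note that $\log|\eta|$ is the sum of a bounded process and a martingale with quadratic variation at most $S$. If $S>0$, the martingale ever exceeds $R$ with probability at most $e^{-R^2/2S}$; take $R=\sqrt{2S\log K}$. If $S=0$, the martingale vanishes. ∎

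## 3. The smoothing control problem

Let $W'$ be an $n$-dimensional Brownian motion independent of $W$. For $0\le\delta\le1$ consider

$$dX=(b+e_0)\,ds+\sum_k(\sigma_k+e_k)\,dW^k+\gamma\,dW'.\tag{3.1}$$

The controls are $u\in Y$, $\gamma\in[0,1]$ and vectors $e_k$ with $|e_k|\le2M\delta$. The running cost is $l+K\gamma^2$, where $0\le K\le\infty$ and $K=\infty$ means $\gamma\equiv0$. Denote the value function by $w^{\delta,K}$ and put $F_K=w^{0,K}$. Thus $F_\infty=v$.

**Lemma 3.1.** *With $C$ independent of $\delta$ and $K$, the function $w=w^{\delta,K}$ is bounded by $C$ and $C$-Lipschitz in $(t,x)$, the function $w-C|x|^2$ is concave in $x$, and $|w-F_K|\le C\delta$.*

**Proof.** Boundedness follows by taking $\gamma=0$ for one inequality and dropping $K\gamma^2$ for the other. Fix $c'>\lambda(4)/2=2\beta+3\kappa^2$, with $c'<c$ if $T=\infty$.

Take two trajectories with the same $(u,\gamma)$, whose initial states differ by $z$ and whose coefficients differ by $O(\delta')$. Their difference solves (2.2) with $|r|\le C\delta'$. By (2.3) its $L^4$ norm is at most $C(|z|+\delta')e^{c'(s-t)/2}$. The term $K\gamma^2$ is the same in both costs. This gives the Lipschitz bound in $x$ and the bound on $w-F_K$.

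Under a fixed control, $X^{x+z}+X^{x-z}-2X^x$ solves (2.2) with

$$|r|\le C\big(|X^{x+z}-X^x|^2+|X^{x-z}-X^x|^2\big).$$

Since $\lambda(2)<2c'$, its $L^2$ norm is at most $C|z|^2e^{c'(s-t)}$. Therefore the second difference of every cost functional is at most $C|z|^2$. This property passes to the infimum.

Finally, shifting the initial time by $\theta$ amounts to changing the data by $O(\theta)$ and, if $T<\infty$, shortening the horizon by $\theta$. Taylor's formula gives $|Eg(X_T)-Eg(X_{T-\theta})|\le C\theta$. Hence restricting a control to the shorter horizon raises its cost by at most $C\theta$, and so does extending a control with $\gamma=0$. ∎

**Corollary 3.2.** *We have $\|\omega_h\|_1\le Ch^2$ for all $h>0$. For each $t$ and almost every $x$, $\omega_h(t,x)=O(h^2)$.*

**Proof.** We may assume $h\le1$. The function $\varphi=C|x|^2-v(t,x)$ is convex. Its second difference is convex and nonnegative in the increment. So $\omega_h$ is at most the sum of the $n$ second differences of $\varphi$ along the axes with step $a=\sqrt n\,h$. In one variable,

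$$\int_0^1[\varphi(x+a)+\varphi(x-a)-2\varphi(x)]\,dx\le a^2\,[\varphi'(1+a)-\varphi'(-a)]\le Ca^2 .$$

The second assertion follows from Alexandrov's theorem on the almost everywhere twice differentiability of convex functions. ∎

Fix smooth probability densities $\rho_0$, with compact support in $(0,1)$, and $\rho$, even and supported in the unit ball. For $0<\delta\le1$ and an invertible matrix $Q$ put

$$V(t,x,Q)=\iint w^{\delta,K}(t-\delta\theta,\,x+Q\xi)\,\rho_0(\theta)\rho(\xi)\,d\theta\,d\xi .$$

This function is $C^\infty$, and its derivatives are bounded where $|Q|$ and $|Q^{-1}|$ are bounded. Placing one derivative on $w^{\delta,K}$ and one on $\rho$ gives

$$\tfrac12|\Delta_xV|\le C_0|Q^{-1}|.\tag{3.2}$$

Let $\mathcal L^y$ be the infinitesimal operator, including $\partial_t-c$, of the pair $(X,Q)$. Here $X$ solves (1.1) with the constant control $y$, and

$$dQ=D_xb(s,X,y)\,Q\,ds+\sum_kD_x\sigma_k(s,X,y)\,Q\,dW^k.\tag{3.3}$$

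**Lemma 3.3.** *For all $y$ and all admissible $\gamma$:*

(1) *if $|Q|\le\delta$, then $A^yV+\frac12\gamma^2\Delta_xV+l+K\gamma^2\ge-C\delta$;*

(2) *if $K=\infty$ and $|Q|^2\le\delta$, then $\mathcal L^yV+l\ge-C\delta$.*

Part (1) is Krylov's regularization. Part (2) admits the much larger radius $\sqrt\delta$.

**Proof.** By continuity we may assume $t<T$ and strict inequality in the bound on $Q$. Let $X$ solve (3.1) with constant $y,\gamma$ and $e=0$. Let $Q_s\equiv Q$ in case (1), and let $Q_s$ solve (3.3) in case (2). Let $\tau$ be the minimum of $t+\varepsilon$ and the exit time of $Q_s$ from a small neighborhood of $Q$.

Fix $(\theta,\xi)$ in the support of the kernel. Up to time $\tau$ the process $\tilde X_s=X_s+Q_s\xi$, read at time $s-\delta\theta$, is a trajectory of (3.1). Indeed, in case (2),

$$|b(s,X_s,y)+D_xb(s,X_s,y)Q_s\xi-b(s-\delta\theta,\tilde X_s,y)|\le M\delta+\tfrac12M|Q_s|^2\le2M\delta .$$

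In case (1) the linear term is absent and the bound is $M\delta+M|Q|\le2M\delta$. The same holds for each $\sigma_k$.

Apply (2.1) to $\tilde X$ and integrate in $(\theta,\xi)$. Since $\rho$ is even and $|Q_s|^2\le\delta$, the average of $l(s-\delta\theta,\tilde X_s,y)$ is at most $l(s,X_s,y)+C\delta$. Thus

$$V(t,x,Q)\le E\Big\{\int_t^\tau e^{-c(s-t)}(l+K\gamma^2+C\delta)\,ds+e^{-c(\tau-t)}V(\tau,X_\tau,Q_\tau)\Big\}.$$

Apply Itô's formula, divide by $\varepsilon$ and let $\varepsilon\to0$. ∎

**Corollary 3.4.** *For finite $K\ge C$:*

(1) $v-F_K\le C/K$;

(2) *there is a $C^\infty$ subsolution $\Psi$ such that*

$$|\Psi-F_K|\le CK^{-2},\qquad|\Psi|+|\Psi_t|+|D_x\Psi|\le C,\qquad-3K\,I\le D_x^2\Psi\le C\,I .$$

**Proof.** Subtract from $V(t,x,\delta I)$ a suitable multiple of $\delta(1+T-t)$ if $T<\infty$, or of $\delta$ if $T=\infty$. By Lemmas 3.1 and 3.3(1) we obtain a subsolution $\Psi$ with bounded first derivatives, with $D_x^2\Psi\le CI$ and $|\Psi-F_K|\le C\delta$, and with

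$$A^y\Psi+\tfrac12\gamma^2\Delta\Psi+l+K\gamma^2\ge0.\tag{3.4}$$

For (1), make this construction with price $\infty$ and $\delta=C_0/K$. By (3.2) the resulting $\Psi$ satisfies (3.4) with price $K$ as well. Itô's formula then gives $F_K\ge\Psi\ge v-C/K$.

For (2), use price $K$ and $\delta=K^{-2}$. Since $A^y\Psi+l\le C$, inequality (3.4) with $\gamma=1$ gives $\Delta\Psi\ge-2K-C$. Together with $D_x^2\Psi\le CI$, this bounds every eigenvalue of $D_x^2\Psi$ below by $-2K-C\ge-3K$. ∎

## 4. Transport of the mollifier by the linearized flow

The following estimate reduces the duality gap to the contraction function $\Gamma$.

**Theorem 1.** *Assume (H1) and (H2). For $K\ge C$, $h>0$ and all $(t,x)$,*

$$v(t,x)-F_K(t,x)\le\tfrac12\omega_h(t,x)+Ch^2+\frac CK\,\Gamma\Big(\frac{Kh}{C_0}\Big).\tag{4.1}$$

**Proof.** By Corollary 3.4(1) we may assume $\varrho:=Kh/C_0>1$. Put

$$\bar v(t,x,Q)=\int v(t,x+Q\xi)\rho(\xi)\,d\xi .$$

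Since $\rho$ is even and $v$ is semiconcave,

$$\bar v(t,x,hI)\ge v(t,x)-\tfrac12\omega_h(t,x),\qquad\bar v(t,x,Q)\le v(t,x)+C|Q|^2.\tag{4.2}$$

Take any control $(u,\gamma)$ in (3.1) with $e=0$. Let $X$ be its trajectory, and let $J$ solve (3.3) along $(X,u)$ with $J_t=I$. Put $\vartheta=\min(\vartheta_\varrho,T)$. For $j\ge0$ let $\tau_j$ be the minimum of $\vartheta$ and the first time at which $|J|=2^j$. Then $\tau_0=t$ and $\tau_j\uparrow\vartheta$. Consider the bounded process

$$U_s=\int_t^se^{-c(s'-t)}(l+K\gamma^2)\,ds'+e^{-c(s-t)}\bar v(s,X_s,hJ_s).$$

Let $\delta_j=4^jh^2$. If $\delta_j\le1$, let $V_j$ be the function $V$ built from $w^{\delta_j,\infty}$; otherwise let $V_j=0$. In either case, for $|Q|^2\le\delta_j$,

$$|V_j-\bar v|\le C\delta_j,\qquad\mathcal L^yV_j+l\ge-C\delta_j.\tag{4.3}$$

On $[\tau_{j-1},\tau_j]$ the matrix $Q=hJ$ satisfies $|Q|^2\le\delta_j$ and $|Q^{-1}|\le K/C_0$. The noise $W'$ is independent of $W$, so it adds only the term $\frac12\gamma^2\Delta_xV_j$ to the drift of $V_j(s,X_s,hJ_s)$. By (3.2) this term is at least $-K\gamma^2$.

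Apply Itô's formula to $V_j$ on this interval, and use (4.3) to replace $V_j$ by $\bar v$ at both ends. Since $T<\infty$ or $c>0$, we get

$$EU_{\tau_{j-1}}\le EU_{\tau_j}+C\delta_j\,E\big[e^{-c(\tau_{j-1}-t)};\ \tau_{j-1}<\vartheta\big].$$

By Lemma 2.1(1) the last term is at most $Ch^22^{(2-q_0)j}$. Summing over $j\ge1$ gives

$$\bar v(t,x,hI)\le EU_\vartheta+Ch^2.\tag{4.4}$$

At the time $\vartheta$, inequality (4.2) and Corollary 3.4(1) give

$$\bar v(\vartheta,X_\vartheta,hJ_\vartheta)\le F_K(\vartheta,X_\vartheta)+\frac CK\,1_{\{\vartheta<T\}}+Ch^2|J_\vartheta|^2,$$

because $v=F_K=g$ at a finite terminal time. By (2.1) and Lemma 2.1(1), $EU_\vartheta$ is therefore at most the total cost of $(u,\gamma)$ plus $Ch^2+C\Gamma(\varrho)/K$. Insert this in (4.4), take the infimum over $(u,\gamma)$, and use (4.2). ∎

## 5. Rates in the duality theorem

Let $\mathcal E(K)$ denote the quantity (1.3) if $T<\infty$, and (1.4) if $T=\infty$.

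**Theorem 2.** *Assume (H1) and (H2). For every $K\ge C$ there is a $C^\infty$ subsolution $\Phi_K$ with*

$$|\Phi_K|+|\partial_t\Phi_K|+|D_x\Phi_K|\le C,\qquad-K\,I\le D_x^2\Phi_K\le C\,I,$$

*which has the following properties.*

(a) *$\|v-\Phi_K\|_1\le C\mathcal E(K)$. For each $t$ and almost every $x$, $\ v(t,x)-\Phi_K(t,x)=O(\mathcal E(K))$ as $K\to\infty$.*

(b) *$\|v-\Phi_K\|_q\le C_qK^{-1-1/q}$ for $1<q\le\infty$ if $T<\infty$, and for $1+2/p<q\le\infty$ if $T=\infty$.*

(c) *If $T=\infty$ and $1\le q<1+2/p$, then $\|v-\Phi_K\|_q\le C_q\mathcal E(K)$.*

**Proof.** Let $\Phi_K$ be the subsolution of Corollary 3.4(2) for the price $K/3$, and put $D=v-\Phi_K$. Then $0\le D\le C/K$. Theorem 1 gives, for all $h>0$,

$$D\le\tfrac12\omega_h+Ch^2+\frac CK\,\Gamma\Big(\frac{Kh}{3C_0}\Big).\tag{5.1}$$

Here the error $CK^{-2}$ of Corollary 3.4(2) has been absorbed in the second term if $Kh>3C_0$, and in the third term otherwise.

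If $T<\infty$, choose $h=3C_0C_1K^{-1}\exp\sqrt{2S\log K}$. If $T=\infty$, choose $h=K^{-(p+1)/(p+2)}$. By Lemma 2.1, in both cases $D\le\frac12\omega_h+Ch^2$ and $h^2\le C\mathcal E(K)$. Corollary 3.2 gives (a).

For the other assertions we estimate the distribution function of $D$. If $T<\infty$, let $p\ge2$ be so large that $q>1+2/p$. By Lemma 2.1(2), the last term of (5.1) is at most $CK^{-1}(Kh)^{-p}$. Given $\mu>0$, choose $h$ so that this bound equals $\mu/2K$; thus $h=CK^{-1}\mu^{-1/p}$. Chebyshev's inequality and Corollary 3.2 give, for every unit cube $I$,

$$\big|\{x\in I:\ KD(t,x)>\mu\}\big|\le\frac{CKh^2}\mu\le\frac CK\,\mu^{-1-2/p}.\tag{5.2}$$

Multiply by $q\mu^{q-1}$ and integrate over $0<\mu\le C$. For $1+2/p<q<\infty$ this gives $\|KD\|_q^q\le C_q/K$, which is (b). The case $q=\infty$ is the bound $D\le C/K$.

For $q<1+2/p$, replace the right side of (5.2) by its minimum with $1$ before integrating. This gives $\|KD\|_q\le C_qK^{-p/(p+2)}$, which is (c). ∎

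**Remark.** Theorem 2 also makes the weak problem of [8] stable under errors in its constraint. Let $T<\infty$ and $c=0$, and let $\nu$ be a probability measure with bounded density on a unit cube. Suppose that finite measures $\pi,\pi_T\ge0$ satisfy

$$\Big|\int\Phi(0,\cdot)\,d\nu+\int A\Phi\,d\pi-\int\Phi(T,\cdot)\,d\pi_T\Big|\le\eta\,\sup\big(|\Phi|+|\Phi_t|+|D_x\Phi|+|D_x^2\Phi|\big)$$

for all smooth $\Phi$. Testing with $\Phi_K$, where $K=\eta^{-1/3}$, gives

$$\int l\,d\pi+\int g\,d\pi_T\ge\int v(0,\cdot)\,d\nu-\eta^{2/3-o(1)}\qquad(\eta\to0).$$

The rate $O(1/K)$ would give only the exponent $1/2$.

## 6. Optimality of the rates

In this section $a$ denotes positive constants, and $a$ and $C$ may depend on the example.

**Theorem 3.** *There are problems satisfying (H1) and (H2), with $n=m=2$, $Y=[-1,1]$, $g=0$ and data periodic in the state, for which the following holds. Let $K$ be large, and let $\Phi$ be any subsolution with $D_x^2\Phi\ge-K\,I$.*

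(a) *For any prescribed $S>0$, there is such a problem with $T=5$ in which, at every initial state,*

$$(v-\Phi)(0,\cdot)\ge a\,(\log K)^{-9}\,K^{-2}\exp\sqrt{8S\log K}.$$

(b) *For any prescribed $\beta>0$, $\kappa\ge0$ and $c>2\beta+3\kappa^2$, there is such a problem with $T=\infty$ in which, at every initial state,*

$$(v-\Phi)(0,\cdot)\ge a\,(\log K)^{-2}\,K^{-2+2/(p+2)}.$$

(c) *In both problems $\|v-\Phi\|_q\ge aK^{-1-1/q}$ for $1\le q\le\infty$.*

We first describe the problems. The state is written $(z,x)$. Fix $\chi\in C_0^\infty(0,1)$ with $\chi\ge0$ and $\int\chi^2=1$, and put $\chi_i(t)=\chi(t-i)$. Let $f$ be smooth, odd and $2\pi$-periodic, with $f(x)=x$ on $[-1,1]$, $f>0$ on $(0,\pi)$ and $|f'|\le1$. Choose time profiles $\alpha$ and $\psi$ as follows.

- In case (a), take $c=0$, $\alpha=\chi_3$ and $\psi=\chi_4^2$, and put $\beta=1$, $\kappa=\sqrt S$ in the formulas below.
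- In case (b), let $\alpha$ be smooth and nondecreasing, equal to $0$ for $t\le3$ and to $1$ for $t\ge4$, and take $\psi=\alpha^2$.

With a small $\varepsilon\in(0,1)$, a large constant $L$, and $\circ$ denoting the Stratonovich differential, put

$$\begin{aligned}
d\xi&=(\beta+\tfrac12\kappa^2)\alpha^2\,ds+\kappa\alpha\,dW^1,\qquad\xi_0=0,\\
dZ&=\chi_0\,dW^1+\varepsilon\cos^2Z\circ d\xi,\\
dX&=\chi_0\,dW^2+\chi_1^2\,u\,ds-\beta\alpha^2f(X)\,ds-\kappa\alpha f(X)\,dW^1,\\
l&=L\chi_2^2\,(1-\cos x)+\psi\,y\,j(z)f(x).
\end{aligned}$$

Here $j=\big(\zeta(2-\zeta)\big)_+^3$ and $\zeta(z)=\varepsilon^{-1}\tan z$.

The data satisfy (H1). The Jacobians of the coefficients are diagonal, and their $z$-entries are $O(\varepsilon)$. Hence $\kappa(t)=\kappa\alpha(t)$, and in case (b) the drift is $\beta$-Lipschitz for small $\varepsilon$. In case (a) we have $\int\kappa(t)^2dt=S$.

Start the process at time $1$ from a point with $z=z(r):=-\arctan(\varepsilon r)$, $r>0$, and $|x|\le1$. Then

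$$\zeta(Z_s)=\xi_s-r,\qquad X_s=X_3e^{-\xi_s}\quad\text{for }s\ge3\text{, until }|X|\text{ reaches }1.\tag{6.1}$$

Thus $j(Z)$ can be positive only after the flow has contracted the $x$-direction by the factor $e^{-r}$. Put

$$N(r)=E\int_3^Te^{-c(s-1)}\psi(s)\,j(Z_s)\,ds .$$

**Lemma 6.1.** *If $L$ is large enough, then for every subsolution $\Phi$ and every stopping time $\tau\in[3,T]$,*

$$(v-\Phi)(1,z(r),x)\ge-E\,e^{-c(\tau-1)}\Phi(\tau,Z_\tau,0)-e^{-2r}N(r)^2.\tag{6.2}$$

**Proof.** The control $u=-x$ brings $X$ to $0$ at time $2$. The process then stays there and incurs no cost. By Itô's formula, $\Phi(1,z(r),x)\le E\,e^{-c(\tau-1)}\Phi(\tau,Z_\tau,0)$.

To bound $v$ from below, take any control and condition on the past up to time $3$. By periodicity we may assume that $x':=X_2=X_3$ lies in $[-\pi,\pi]$. The cost incurred on $[2,3]$ is at least $aL\,x'^2$.

Let $\tau'$ be the first time after $3$ at which $|X|\ge1$. Before $\tau'$, the drift of $X^2$ is at most $\kappa^2\alpha^2X^2$, and in case (b) we have $c\ge\kappa^2$. Hence

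$$E[e^{-c\tau'};\ \tau'<T]\le Cx'^2 .$$

Also, before $\tau'$ we have $|f(X)|\le|x'|e^{-r}$ wherever $j(Z)>0$, by (6.1). So the cost incurred after time $3$ is at least $-|x'|e^{-r}N(r)-Cx'^2$.

For large $L$ the total is at least $x'^2-|x'|e^{-r}N(r)\ge-e^{-2r}N(r)^2$. ∎

**Lemma 6.2.** *Let $t=4$ in case (a) and $t\ge3$ in case (b), and suppose $\Phi_{xx}(t,z,\cdot)\ge-K$ with $K$ large.*

(1) *In case (a), $\Phi(4,z,0)\le-j(z)^2/2K$.*

(2) *In both cases there is $\mu>0$ such that $\Phi(t,z,x)\le-\mu^2/2K$ whenever $\frac34\le\zeta(z)\le\frac54$ and $|x|\le\mu/K$.*

**Proof.** Suppose that $v(t,z,x)\le-\mu|x|$ for $|x|\le\frac12$, and let $|x|\le\mu/K\le\frac14$. Since $\Phi\le v$ and $\Phi_{xx}\ge-K$,

$$\Phi(t,z,x)\le\tfrac12\big[v(t,z,x+\mu/K)+v(t,z,x-\mu/K)\big]+\frac{\mu^2}{2K}\le-\frac{\mu^2}{2K}.$$

In case (a) we have $v(4,z,x)=-j(z)|f(x)|$, and both assertions follow.

In case (b) use the control $u=-\operatorname{sign}f(X)$. On the clock $\int\alpha^2ds$, the process $\xi$ is a Brownian motion with constant drift and variance. After time $3$ this clock lags behind real time by at most one unit. With probability at least $a$, the process $\xi$ stays within $\frac12$ of $\xi_t$ during a fixed short interval of this clock. On that event $j(Z)\ge a$ and $|f(X)|\ge e^{-1/2}|x|$ throughout the interval. Hence $v(t,z,x)\le-\mu|x|$ for $|x|\le\frac12$, with $\mu$ independent of $t$ and $z$. ∎

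**Conclusion of the proof of Theorem 3.**

*Case (a).* The variable $\xi_4$ is Gaussian with mean $\bar\xi=1+S/2$ and variance $S$. Put $P(R)=\exp(-(R-\bar\xi)^2/2S)$. For large $K$ let $R$ be the largest solution of

$$P(R)=e^{2R}R^{-8}K^{-1}.$$

Taking logarithms shows that $R=\sqrt{2S\log K}+O(1)$.

Let $R\le r\le R+1/R$. Then $N(r)\le\operatorname{Prob}(\xi_4\ge R)\le P(R)$. On the window $1/R\le\zeta\le2/R$ we have $j\ge R^{-3}$, and the density of $\zeta(Z_4)=\xi_4-r$ is at least $aP(R)$. Moreover $\Phi(4,z,0)\le v(4,z,0)=0$ for all $z$. So (6.2) with $\tau=4$ and Lemma 6.2(1) give

$$(v-\Phi)(1,z(r),x)\ge\frac{aR^{-7}P(R)}K-e^{-2R}P(R)^2=\frac{e^{2R}}{K^2}\big(aR^{-15}-R^{-16}\big).$$

The points $(z(r),x)$ in question fill a set of area at least $aR^{-3}$. Since $v-\Phi\ge0$ everywhere,

$$\iint_{[-\pi,\pi]^2}(v-\Phi)(1,z,x)\,dz\,dx\ge a\,(\log K)^{-9}K^{-2}\exp\sqrt{8S\log K}.\tag{6.3}$$

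*Case (b).* On the clock $\int\alpha^2ds$, the process $\exp(p\xi-c\cdot\text{time})$ is a martingale, by the definition of $p$. Hence the first time $\tau_\ell$ at which $\xi=\ell>0$ satisfies

$$ae^{-p\ell}\le Ee^{-c\tau_\ell}\le Ce^{-p\ell}.$$

In particular $N(r)\le Ce^{-pr}$. Apply (6.2) with $\tau=\tau_{r+1}$, at which time $\zeta(Z)=1$. Lemma 6.2(2) gives

$$(v-\Phi)(1,z(r),x)\ge\frac{ae^{-pr}}K-Ce^{-(2p+2)r}.$$

Choose $R$ by $e^{-(p+2)R}=a'/K$, with a sufficiently small constant $a'$. For $R\le r\le R+1$ the right side is at least $aK^{-1-p/(p+2)}$. These points fill a set of area at least $aR^{-2}$. Therefore the integral in (6.3) is now at least $a(\log K)^{-2}K^{-2+2/(p+2)}$.

*Passage to time $0$.* The data are periodic, so both integral bounds hold on every period square. On $[0,1]$ there is neither control nor cost, and therefore

$$(v-\Phi)(0,\cdot)\ge e^{-c}E\,(v-\Phi)(1,Z_1,X_1).$$

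The Gaussian density of $(Z_1,X_1)$ is at least $a$ on a period square containing the initial state. This proves (a) and (b).

*Assertion (c).* We have $v(4,z,0)=0$, and $v$ is Lipschitz. By Lemma 6.2(2), $(v-\Phi)(4,z,x)\ge\mu^2/4K$ for $\frac34\le\zeta(z)\le\frac54$ and $|x|\le a/K$. This gives the $L^q$ bound. ∎

## 7. Trigonometric subsolutions

Finite-dimensional versions of the dual problem restrict the degree of a subsolution and leave its size free. The example of Theorem 3(a) rules out second order there too.

**Theorem 4.** *In the problem of Theorem 3(a), let $\Phi$ be a subsolution that is a trigonometric polynomial of degree at most $d$ in the variable $x$. If $d$ is large, then*

$$G:=\max_{t\in\{1,4\}}\iint_{[-\pi,\pi]^2}(v-\Phi)(t,z,x)\,dz\,dx\ge d^{-2}\exp\big(\tfrac12\sqrt{S\log d}\big).$$

**Proof.** Put $\Lambda=\exp(\frac12\sqrt{S\log d})$ and suppose that $G<d^{-2}\Lambda$.

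The second derivative of $v(4,z,\cdot)=-j(z)|f|$ is a measure of bounded mass. Convolve this function with Jackson's kernel of degree at most $d$. The kernel is even and nonnegative, is bounded by $Cd$, and has second moment at most $Cd^{-2}$. We obtain a trigonometric polynomial that is within $Cd^{-2}$ of $v(4,z,\cdot)$ in $L^1$ and has second derivative at most $Cd$ in absolute value.

For trigonometric polynomials $H$ of degree at most $d$, the inequalities of Bernstein and Nikolskii give $\sup|H''|\le Cd^3\|H\|_{L^1}$ [6, Ch. 4]. Hence $k(z)=\sup_x|\Phi_{xx}(4,z,x)|$ satisfies

$$\int_{-\pi}^\pi k(z)\,dz\le C(d+d^3G)\le Cd\Lambda .$$

Put $K=d\Lambda\log d$, and let $R$ be as in case (a) of §6. The set where $k>K$ has measure at most $C/\log d=O(R^{-2})$. So $k\le K$ on at least half of the window $1/R\le\zeta\le2/R$. The proof of (6.3) used the bound on $\Phi_{xx}$ only at time $4$ and only on this window, and it works equally with half of the window. Thus

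$$G\ge a(\log d)^{-11}d^{-2}\Lambda^{-2}\exp\sqrt{8S\log d}.$$

Since $\sqrt8>\frac32$, this contradicts $G<d^{-2}\Lambda$ for large $d$. ∎
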